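# Beyond Acyclic Sets: Caching with Uncoded Placement and Unequal Cache Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When caches store uncoded bits, each demand turns delivery into an index coding problem. Wan, Tuninetti and Piantanida bounded the load by ordering the users and counting the subfiles that no earlier user stores. This acyclic bound is tight for equal caches, and they extended it to a linear program for unequal caches. This paper asks whether the subfiles left out of the count can be charged at a reduced price, and whether doing so ever matters. Both answers are yes. All results concern the worst-case load with uncoded placement, arbitrary delivery, and at least as many files as users.

First, a discounted version of the acyclic bound is proved. It gives two closed-form converses for arbitrary cache sizes, one linear and one a continued fraction. It also shows that the acyclic linear program is not tight for five users.

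Second, the optimal load is determined for any number of users whose caches have two arbitrary sizes. With more sizes, the linear bound is shown to be exact near equal caches, away from the corner points, and the continued fraction is shown to be exact on a family of cache sizes generated by an urn. The tradeoff for arbitrary cache sizes remains open.

## I. Introduction

A server can shorten its peak-hour broadcast if the users have stored part of its library in advance. Maddah-Ali and Niesen (MAN) [1] showed that the saving goes well beyond the stored bits, because one coded packet can serve several users.

Wan, Tuninetti and Piantanida [2] studied this problem through index coding (IC), under the constraint of uncoded placement. Their converse lines up the users and counts a requested subfile in full if no earlier user stores it. All other subfiles are discarded. For equal caches, this loses nothing.

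*This paper asks what the discarded subfiles are worth.* A subfile stored by one earlier user should be cheaper to deliver, but it need not be free. We make this precise, and show that the difference affects the optimal load when caches are unequal.

### A. Past Work

*Equal cache sizes.* The optimal load under uncoded placement was found in [2], [3]. Coded placement can improve it by a factor of at most about two [4]. The acyclic bound remains the usual converse for uncoded placement in related models, such as those of [5], [6].

*Unequal cache sizes.* The acyclic bound for unequal caches is written as a linear program in [2, Section III-D]. Ibrahim, Zewail and Yener [7] optimized placement and XOR delivery by another linear program. They proved optimality under uncoded placement for three users. They also proved it for $K$ users when the total memory is at most one library or at least $K-1$ libraries. Schemes for two cache sizes appear in [8], [9], without a matching converse. The two-user problem with arbitrary placement is solved in [10]. To our knowledge, the case of two cache sizes was open, and the acyclic program was not known to be loose for any cache sizes.

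*Index coding converses.* The acyclic bound [11], [12] follows from the polymatroid bound [12], [13]. The latter can be stronger, but it has one variable for each set of messages. Our converse is an explicit family of its consequences. The proof uses Edmonds' greedy vectors [14] and the Lovász extension [15]. Counting an object according to how many users see it is also the idea behind the generalized cut-set bounds of [16].

### B. Main Contributions

Table I summarizes the results. They all assume uncoded placement and at least as many files as users.

**Table I. Contributions.**

| Cache sizes | Result | Closest earlier result |
|---|---|---|
| Arbitrary | Discounted converse and two closed forms | Acyclic program [2], [7] |
| Two values | Exact load | Schemes [7]–[9]; exact in the regimes of [7] |
| Nearly equal, away from corner points | Exact load | Equal sizes [2], [3] |
| Generated by an urn | Exact load | MAN corner points |

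1. *Converse.* Theorems 1 and 2 hold for every delivery code, linear or not. In a five-user example, the optimal load is $5/3$ while the acyclic program gives at most $13/8$.
2. *Optimality.* Theorem 3 solves the problem with two cache sizes, for all group sizes and all memories. Theorems 4 and 5 give exact loads with arbitrarily many distinct cache sizes.

### C. Paper Outline

Section II gives the model and the known tools. Section III proves the converse bounds, and Section IV gives the matching schemes. Section V concludes. One lemma is proved in the Appendix.

## II. System Model and Some Known Results

### A. Notation

We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $x^+=\max(x,0)$. The coefficient $\binom xy$ is zero unless $0\le y\le x$.

### B. The Caching Problem: Definition

A server holds $N$ independent files $F_1,\dots,F_N$, each of $B$ uniform bits. It serves $K\le N$ users over an error-free shared link. User $j$ stores a subset $Z_j$ of at most $M_jB$ library bits, where $M_j\in[0,N]$. We describe this cache by its *uncached fraction*
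$$v_j:=1-M_j/N .$$

A demand $\mathbf d\in[N]^K$ is then announced. The server broadcasts a function $X$ of the files, of at most $\lceil RB\rceil$ bits, and user $j$ estimates $F_{d_j}$ from $(X,Z_j)$. The optimal load $R^\star_{\rm u}$ is the infimum of those $R$ for which the worst-case error probability can be made to vanish as $B\to\infty$.

As a function of $(v_1,\dots,v_K)$, the load $R^\star_{\rm u}$ is nondecreasing. It is convex by memory sharing. It is continuous because bits removed from a cache can be broadcast instead.

### C. The Caching Problem: Achievability by XORs

Let $F_{n,\mathcal S}$ be the part of $F_n$ stored by exactly the users in $\mathcal S$. The MAN scheme of level $t\in[0:K]$ splits each file equally among the sets of size $t$. It attains
$$v_j=\frac{K-t}{K},\qquad R=\frac{K-t}{t+1}. \tag{1}$$

We use the more general delivery of [7], in the following form.

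**Lemma 1.** *Let $a_{\mathcal S},b_{\mathcal T}\ge0$ be indexed by subsets of $[K]$, with $\sum_{\mathcal S}a_{\mathcal S}=1$. Suppose that for each user $j$ there are numbers $\tau_j(\mathcal S,\mathcal T)\ge0$, defined for $j\notin\mathcal S$ and $j\in\mathcal T\subseteq\mathcal S\cup\{j\}$, such that*
$$\sum_{\mathcal T}\tau_j(\mathcal S,\mathcal T)=a_{\mathcal S},\qquad \sum_{\mathcal S}\tau_j(\mathcal S,\mathcal T)\le b_{\mathcal T}.$$
*Then the load $\sum_{\mathcal T}b_{\mathcal T}$ is achievable with $v_j=\sum_{\mathcal S\not\ni j}a_{\mathcal S}$.*

*Proof.* Take $|F_{n,\mathcal S}|=a_{\mathcal S}B$, and cut $F_{d_j,\mathcal S}$ into pieces of $\tau_j(\mathcal S,\mathcal T)B$ bits. For each $\mathcal T$ and $j\in\mathcal T$, concatenate the pieces of user $j$ assigned to $\mathcal T$ and pad them to $b_{\mathcal T}B$ bits. Send the XOR of these strings over $j\in\mathcal T$. Each user in $\mathcal T$ stores the strings of the others. Rounding costs $o(B)$ bits. ∎

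### D. Mapping to Index Coding and the Acyclic Bound

Fix a demand with distinct entries. Each subfile $F_{d_j,\mathcal S}$ with $j\notin\mathcal S$ is an independent IC message. We call $\mathcal T=\mathcal S\cup\{j\}$ its *label*. The label consists of the users who want or know the message.

For any demand and any sequence $\sigma_1,\sigma_2,\dots$ of users with distinct requests, the acyclic bound of [2] is
$$RB+o(B)\ \ge\ \sum_i\ \sum_{\mathcal S\subseteq[K]\setminus\{\sigma_1,\dots,\sigma_i\}}|F_{d_{\sigma_i},\mathcal S}|. \tag{2}$$
The *acyclic program* minimizes the largest right-hand side of (2), divided by $B$, over all placements. We denote its value by $R_{\rm acyc}$.

## III. Converse Bound for Unequal Cache Sizes

### A. Theorem Statement

Every label starts with the same budget. Groups of users then take turns charging the labels to which they belong.

**Definition 1.** A *price system with budget $C$* is an ordered partition $\mathcal G_1,\dots,\mathcal G_q$ of $[K]$, together with nonnegative functions $\pi_r,\Phi_r$ on the subsets of $[K]$. With $\Phi_0\equiv C$, they must satisfy the following for each $r\in[q]$.

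- **(P1)** $\Phi_{r-1}(\mathcal T)\ge\Phi_r(\mathcal T)+|\mathcal T\cap\mathcal G_r|\,\pi_r(\mathcal T)$ for every $\mathcal T$.
- **(P2)** If $\mathcal T$ and $\mathcal T'$ both meet $\mathcal G_r$ and $\Phi_r(\mathcal T)>\Phi_r(\mathcal T')$, then $\pi_r(\mathcal T)\ge\pi_r(\mathcal T')$.

For $j\in\mathcal G_r$, write $\pi(j,\mathcal T):=\pi_r(\mathcal T)$.

**Theorem 1 (Discounted acyclic bound).** *Fix a price system with budget $C$. For every demand with distinct entries, a scheme with uncoded placement, load $R$ and vanishing error satisfies*
$$CRB+o(B)\ \ge\ \sum_{j}\sum_{\mathcal S\not\ni j}\pi(j,\mathcal S\cup\{j\})\,|F_{d_j,\mathcal S}|. \tag{3}$$
*Moreover, let $N\ge K$, and let $\lambda_1,\dots,\lambda_K\ge0$ and $A$ satisfy*
$$\sum_{j\notin\mathcal S}\big(\lambda_j-\pi(j,\mathcal S\cup\{j\})\big)\le A\quad\text{for all }\mathcal S\subseteq[K]. \tag{4}$$
*Then $\sum_j\lambda_jv_j\le A+CR^\star_{\rm u}$.*

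For distinct demands, (2) is the case in which the groups are single users and the first user of each label takes the whole budget.

**Theorem 2 (Closed forms).** *Let $N\ge K$. For any cache sizes and every $n\in[K]$,*
$$\sum_{j=1}^K(K+1-j)\,v_j\ \le\ \binom{n+1}{2}R^\star_{\rm u}+\binom{K-n+1}{2}. \tag{5}$$
*If $v_1\ge\dots\ge v_K$, then also*
$$\frac{R^\star_{\rm u}}{1+R^\star_{\rm u}}\ \ge\ \cfrac{v_1^2}{2v_1-\cfrac{v_2^2}{2v_2-\cfrac{v_3^2}{\ddots-\cfrac{v_K^2}{2v_K}}}} . \tag{6}$$
*The right-hand side means $\eta_0$, where $\eta_K=0$ and $\eta_{j-1}=v_j^2/(2v_j-\eta_j)$, with $\eta_{j-1}=0$ when $v_j=0$.*

### B. An Example

Let $N\ge K=5$, with $M_1=\dots=M_4=N/4$ and $M_5=N/2$.

Consider the placement that splits each file into eight equal subfiles, stored by the sets $\{i\}$ and $\{i,5\}$ for $i\in[4]$. When user 5 is in position $1,2,3,4,5$ of the ordering, (2) counts $10,12,13,13,12$ subfiles, respectively. Shorter sequences count no more. Hence $R_{\rm acyc}\le13/8$.

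Now order the users as $1,\dots,5$, and give each label a budget of 3. Its first user charges 2, its second user charges 1, and the others charge nothing. A subfile stored by exactly one earlier user is thus counted at half price. For the placement above, users 1 to 4 contribute $36/8$ in total and user 5 contributes $4/8$, so $3R\ge5$.

No other placement does better. These prices give (5) with $n=2$, which reads
$$14\cdot\tfrac34+\tfrac12\le3R^\star_{\rm u}+6 .$$

To attain this bound, split each file into parts of sizes $1/2$, $1/6$ and $1/3$. On the first two parts, use the five-user MAN schemes of levels 1 and 2. On the third, use the level-1 scheme for users 1 to 4, and let user 5 store everything. The cache sizes are as required, and the load is $1+\frac16+\frac12$. Therefore
$$R_{\rm acyc}\le\frac{13}{8}<\frac53=R^\star_{\rm u}.$$

### C. Proof of Theorem 1

For a family $\mathcal D$ of labels, let $Y^{\mathcal D}$ consist of all library bits *except* the messages whose labels lie in $\mathcal D$. Define
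$$h(\mathcal D):=H(X\mid Y^{\mathcal D})/B .$$
Then $h(\emptyset)=0$, the function $h$ is nondecreasing, and $h\le R+1/B$. It is also submodular, because $H(X,Y^{\mathcal D})$ is submodular in $\mathcal D$ and $H(Y^{\mathcal D})$ is modular.

*Decoding.* Let $\mathcal I_j$ be the family of labels that do not contain $j$. Let $\mathcal D$ be a family of labels that contain $j$, and let $W$ consist of the messages wanted by user $j$ with labels in $\mathcal D$.

Remove $W$ from $Y^{\mathcal I_j}$ and call the result $Y'$. It contains both $Z_j$ and $Y^{\mathcal I_j\cup\mathcal D}$, and it is independent of $W$. By Fano's inequality,
$$h(\mathcal I_j\cup\mathcal D)-h(\mathcal I_j)\ \ge\ \frac{I(W;X\mid Y')}{B}\ \ge\ \sum_{\mathcal T\in\mathcal D}\frac{|F_{d_j,\mathcal T\setminus\{j\}}|}{B}-o(1). \tag{7}$$

*One group of users.* For a nonnegative function $\Phi$ on labels, put
$$\hat h(\Phi):=\int_0^\infty h(\{\mathcal T:\Phi(\mathcal T)>\theta\})\,d\theta .$$
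Fix $r$. List all labels by decreasing $\Phi_r$, breaking ties by decreasing $\pi_r$. Let $\mathcal B_{\mathcal T}$ be the family of labels listed before $\mathcal T$, and set
$$z_{\mathcal T}:=h(\mathcal B_{\mathcal T}\cup\{\mathcal T\})-h(\mathcal B_{\mathcal T})\ge0 .$$
Submodularity gives $\sum_{\mathcal T\in\mathcal D}z_{\mathcal T}\le h(\mathcal D)$ for every $\mathcal D$, with equality for initial segments of the list. The superlevel sets of $\Phi_r$ are initial segments. Hence, by (P1),
$$\hat h(\Phi_{r-1})\ \ge\ \sum_{\mathcal T}z_{\mathcal T}\Phi_{r-1}(\mathcal T)\ \ge\ \hat h(\Phi_r)+\sum_{j\in\mathcal G_r}\sum_{\mathcal T\ni j}z_{\mathcal T}\pi_r(\mathcal T). \tag{8}$$

Fix $j\in\mathcal G_r$ and $\theta\ge0$, and let $\mathcal D=\{\mathcal T\ni j:\pi_r(\mathcal T)>\theta\}$. By (P2), $\mathcal D$ is an initial segment of the labels that contain $j$. So for $\mathcal T\in\mathcal D$, every label in $\mathcal B_{\mathcal T}$ lies in $\mathcal I_j$ or is an earlier member of $\mathcal D$. Submodularity then gives
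$$\sum_{\mathcal T\in\mathcal D}z_{\mathcal T}\ \ge\ h(\mathcal I_j\cup\mathcal D)-h(\mathcal I_j).$$
Apply (7) and integrate over $\theta\in[0,\max\pi_r]$ to obtain
$$\sum_{\mathcal T\ni j}z_{\mathcal T}\pi_r(\mathcal T)\ \ge\ \sum_{\mathcal T\ni j}\pi_r(\mathcal T)\frac{|F_{d_j,\mathcal T\setminus\{j\}}|}{B}-o(1).$$
Insert this into (8) and sum over $r$. Since $\hat h(\Phi_0)\le C(R+1/B)$ and $\hat h(\Phi_q)\ge0$, we get (3).

*Averaging.* Let $a_{\mathcal S}=\sum_n|F_{n,\mathcal S}|/(NB)$. These numbers sum to one, and $\sum_{\mathcal S\not\ni j}a_{\mathcal S}\ge v_j$. Average (3) over the $N$ demands obtained by adding a constant modulo $N$ to $(1,\dots,K)$. Together with (4), this gives
$$\sum_j\lambda_jv_j\le\sum_{\mathcal S}a_{\mathcal S}\sum_{j\notin\mathcal S}\lambda_j\le A+\sum_{\mathcal S}a_{\mathcal S}\sum_{j\notin\mathcal S}\pi(j,\mathcal S\cup\{j\})\le A+CR+o(1).\qquad∎$$

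### D. Proof of Theorem 2

Let $\Gamma:\mathbb R\to[0,\infty)$ be convex and nondecreasing. Fix reals $\phi,\psi$ and $\delta_1,\dots,\delta_K\ge0$. Write $\delta(\mathcal S)=\sum_{j\in\mathcal S}\delta_j$ and $D_j(x)=\Gamma(x)-\Gamma(x-\delta_j)$. Take $\mathcal G_j=\{j\}$ and
$$\Phi_j(\mathcal T)=\Gamma\big(\phi-\delta(\mathcal T\cap[j])\big),\qquad \pi_j(\mathcal T)=D_j\big(\phi-\delta(\mathcal T\cap[j-1])\big).$$
Condition (P1) holds with equality and $C=\Gamma(\phi)$. Condition (P2) holds because $\Gamma$ and $D_j$ are both nondecreasing.

For a set $\mathcal S$, put
$$\xi_j=\phi-\delta([j-1]\cap\mathcal S),\qquad \zeta_j=\psi-\delta([j-1]\setminus\mathcal S).$$
The sum $\sum_{j\notin\mathcal S}D_j(\zeta_j)$ telescopes and is at most $\Gamma(\psi)$. So if $0\le\lambda_j\le D_j(\xi_j)+D_j(\zeta_j)$ for all $\mathcal S$ and $j$, then (4) holds with $A=\Gamma(\psi)$, and
$$\sum_j\lambda_jv_j\le\Gamma(\psi)+\Gamma(\phi)R^\star_{\rm u}. \tag{9}$$
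Note that $\xi_j+\zeta_j=\phi+\psi-\delta([j-1])$ does not depend on $\mathcal S$.

*Proof of (5).* Take $\Gamma(x)=\sum_{i\ge0}(x-i)^+$, $\delta_j=1$, $\phi=n$ and $\psi=K-n$. Then $D_j(x)=x^+\ge x$, so we may take $\lambda_j=K+1-j$. Now (9) is (5).

*Proof of (6).* Take $\Gamma(x)=(x^+)^2$, for which $D_j(x)\ge2\delta_jx-\delta_j^2$. Let $\phi=1/(1+R^\star_{\rm u})$ and $\psi=1-\phi$. Given $1=y_0\ge y_1\ge\dots\ge y_K\ge0$, put $\delta_j=y_{j-1}-y_j$. We may take $\lambda_j=2\delta_jy_j$, and (9) becomes
$$\sum_j2y_j(y_{j-1}-y_j)v_j\le\frac{R^\star_{\rm u}}{1+R^\star_{\rm u}}. \tag{10}$$
Since the $v_j$ are sorted, downward induction gives $\eta_j\le v_j$. We can therefore choose $y_j=y_{j-1}v_j/(2v_j-\eta_j)\le y_{j-1}$, with $y_j=0$ if $v_j=0$. The $j$th term of (10) then equals $\eta_{j-1}y_{j-1}^2-\eta_jy_j^2$, so the sum is $\eta_0$. ∎

### E. Remarks

*a) On equal caches.* The MAN points (1) of levels $n-1$ and $n$ meet (5) with equality. Thus (5) extends the line segments of [2]. If all $v_j=v$, the continued fraction equals $Kv/(K+1)$. In that case (6) becomes the MAN expression $R^\star_{\rm u}\ge K(1-M/N)/(1+KM/N)$.

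*b) On known cases.* The case $n=1$ of (5), and the case $K=3$, $n=2$, appear in [7].

## IV. Achievable Bounds and Optimality

### A. Theorem Statement

Suppose that $k\ge1$ *weak* users have uncached fraction $v_{\rm w}$, and that $\ell=K-k\ge1$ *strong* users have uncached fraction $v_{\rm s}$.

An array $c_{i,s}\ge0$, with $i\in[0:k]$ and $s\in[-1:\ell]$, is *balanced* if
$$\sum_{i,s}\binom ki\binom\ell s c_{i,s}=1,\qquad \sum_s\binom\ell s c_{i,s}=\sum_s\binom{\ell}{s+1}c_{i+1,s}\quad(i\in[0:k-1]). \tag{11}$$
For such an array, define
$$R(c)=\sum_{i,s}\binom ki\binom{\ell}{s+1}c_{i,s},$$
$$V_{\rm w}(c)=\sum_{i,s}\binom{k-1}{i}\binom\ell s c_{i,s},\qquad V_{\rm s}(c)=\sum_{i,s}\binom ki\binom{\ell-1}{s}c_{i,s}.$$

**Theorem 3 (Two cache sizes).** *For $N\ge K$ and $0\le v_{\rm s}\le v_{\rm w}\le1$,*
$$R^\star_{\rm u}=\min\{R(c):\ c\text{ balanced},\ V_{\rm w}(c)\ge v_{\rm w},\ V_{\rm s}(c)\ge v_{\rm s}\}. \tag{12}$$

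This is a linear program with $(k+1)(\ell+2)$ nonnegative variables and $k+3$ constraints.

**Theorem 4 (Nearly equal cache sizes).** *Let $N\ge K$, $n\in[K-1]$ and $n-1<KM/N<n$. There is an $\varepsilon>0$ such that, whenever $M_1\le\dots\le M_K$ all lie within $\varepsilon$ of $M$, the bound (5) is tight:*
$$R^\star_{\rm u}=\frac{2K-n+1}{n+1}-\frac{2}{n(n+1)}\sum_{j=1}^K(K+1-j)\frac{M_j}{N}.$$

The remaining interval $K-1<KM/N<K$ is covered by [7].

**Theorem 5 (Urn placements).** *Let $N\ge K$. Let $w_1,\dots,w_K$ be positive integers such that $w_K=1$ and $w_{j+1}$ divides $w_j$. Put $L_j=1+\sum_{i>j}w_i$. Suppose that $L_0$ and an integer $\rho\in[L_0-1]$ are both multiples of $w_1$. If*
$$v_1=\frac{L_0-\rho}{L_1},\qquad v_{j+1}=\frac{L_j-w_j}{L_j-w_{j+1}}\,v_j, \tag{13}$$
*then (6) is tight and $R^\star_{\rm u}=(L_0-\rho)/\rho$.*

### B. Proof of Theorem 3

**Step 1: A scheme.** Call a balanced array a *staircase* if there are no $i$ and $0\le s\le s'\le\ell-1$ with both $c_{i,s}>0$ and $c_{i+1,s'}>0$. We claim that a staircase achieves load $R(c)$ with uncached fractions $V_{\rm w}(c)$ and $V_{\rm s}(c)$.

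Apply Lemma 1 with the following sizes:

- $a_{\mathcal S}=c_{i,s}$ if $\mathcal S$ has $i$ weak and $s$ strong users;
- $b_{\mathcal T}=c_{i,s}$ if $\mathcal T$ has $i$ weak and $s+1$ strong users.

For a strong user $j\notin\mathcal S$, we have $a_{\mathcal S}=b_{\mathcal S\cup\{j\}}$. We assign the whole subfile to $\mathcal S\cup\{j\}$.

For a weak user $j$, fix a set $\mathcal W$ of $i$ other weak users. Compare the weights $a_{\mathcal S}$ of the sets with weak part $\mathcal W$ and the weights $b_{\mathcal T}$ of the sets with weak part $\mathcal W\cup\{j\}$. By (11), their totals are equal. By the staircase property, each such $\mathcal T$ of positive weight has at most as many strong users as each such $\mathcal S$ of positive weight.

Both weightings are invariant under permutations of the strong users. Draw the two strong parts by choosing their sizes according to the weights, and then taking initial segments of one uniformly random ordering. This couples the weightings so that $\mathcal T\subseteq\mathcal S\cup\{j\}$. The coupling, scaled by the common total, is the required $\tau_j$.

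**Step 2: The dual program.** Fix $R\in[0,K]$. Define
$$J_\lambda(v_{\rm w},v_{\rm s})=k\lambda v_{\rm w}+\binom{\ell+1}{2}v_{\rm s},\qquad \lambda^*=\ell+\frac{k+1}{2}.$$
For reals $A,C,p_1,\dots,p_k$, put
$$P_i=C-ip_i,\qquad Q_i=A-(k-i)(\lambda-p_{i+1})\qquad(i\in[0:k]), \tag{14}$$
where $P_0=C$ and $Q_k=A$. Also put
$$E_s(P,Q)=(\ell-s)P+(s+1)Q-\tfrac12(\ell+1)(\ell-s)(s+1).$$
Every balanced array satisfies the identity
$$A+C\,R(c)-J_\lambda\big(V_{\rm w}(c),V_{\rm s}(c)\big)=\frac1{\ell+1}\sum_{i,s}\binom ki\binom{\ell+1}{s+1}c_{i,s}\,E_s(P_i,Q_i). \tag{15}$$
To check it, note that
$$\frac1{\ell+1}\binom{\ell+1}{s+1}E_s(P,Q)=\binom{\ell}{s+1}P+\binom\ell sQ-\binom{\ell+1}2\binom{\ell-1}s .$$
The terms in $p_{i+1}$ then cancel by (11), since $(k-i)\binom ki=(i+1)\binom k{i+1}$.

Now let $\lambda>\lambda^*$. Let $c$ maximize $J_\lambda(V_{\rm w}(c),V_{\rm s}(c))$ over the balanced arrays with $R(c)\le R$. This set is compact, and it contains the array whose only nonzero entry is $c_{k,\ell}=1$.

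By linear programming duality, the maximum equals $A+CR$ for some $A$, $C\ge0$ and $p$ such that
$$E_s(P_i,Q_i)\ge0\quad\text{for all }i\in[0:k],\ s\in[-1:\ell]. \tag{16}$$
For every such optimal dual solution, (15) forces equality in (16) wherever $c_{i,s}>0$.

Let $\mathcal E$ be the planar region on which all the $E_s$ are nonnegative. It lies in the nonnegative quadrant and is closed under increasing either coordinate. To describe its boundary, define
$$f(\nu)=\sum_{m=0}^{\ell}(\nu-m)^+,\qquad g(\nu)=\sum_{m=0}^{\ell}(m-\nu)^+ .$$
We have $f(\nu)\ge(s+1)(\nu-\frac s2)$ and $g(\nu)\ge(\ell-s)(\frac{\ell+s+1}2-\nu)$. Hence $E_s(f(\nu),g(\nu))\ge0$. Equality holds exactly when
$$\nu\le0\ \ (s=-1),\qquad s\le\nu\le s+1\ \ (0\le s<\ell),\qquad \nu\ge\ell\ \ (s=\ell). \tag{17}$$
Since $f(\nu)-g(\nu)=(\ell+1)(\nu-\ell/2)$, every line of slope one meets the curve $(f,g)$ exactly once. So this curve is the whole boundary of $\mathcal E$.

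We may assume that *all* the points $(P_i,Q_i)$ lie on the boundary. Choose $i_0$ with $c_{i_0,s}>0$ for some $s$. With $A$ and $C$ fixed, the vectors $p$ satisfying (16) form a compact set, because $P_i,Q_i\ge0$. Choose one that maximizes
$$\sum_{i>i_0}p_i-\sum_{i\le i_0}p_i .$$
The point of index $i_0$ is on the boundary by complementary slackness. If a point with $i>i_0$ were interior, we could increase $p_i$ slightly, which only lowers $P_i$ and raises $Q_{i-1}$. If a point with $i<i_0$ were interior, we could decrease $p_{i+1}$ slightly, which only lowers $Q_i$ and raises $P_{i+1}$. Either change contradicts the choice of $p$.

The next lemma, proved in the Appendix, is the main step.

**Lemma 2.** *Let $\lambda>\lambda^*$, and suppose that the points (14) satisfy $(P_i,Q_i)=(f(\nu_i),g(\nu_i))$ for all $i\in[0:k]$. Then*
$$p_1\ge\dots\ge p_k\ge0\qquad\text{and}\qquad \nu_i-\nu_{i+1}>1\quad(i\in[0:k-1]).$$

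**Step 3: The scheme and the converse meet.** Suppose $c_{i,s}>0$ and $c_{i+1,s'}>0$ with $0\le s\le s'\le\ell-1$. Then (17) gives
$$\nu_i\le s+1\le s'+1\le\nu_{i+1}+1,$$
contrary to Lemma 2. So $c$ is a staircase, and it is achievable by Step 1.

For the converse, let $\mathcal G_1$ be the weak users and $\mathcal G_2$ the strong users. For a label with $i$ weak and $m$ strong users, set
$$\pi_1=p_i,\qquad\Phi_1=P_i,\qquad\pi_2=P_i/m,\qquad\Phi_2=0,$$
with $\pi_1=0$ if $i=0$ and $\pi_2=0$ if $m=0$. Condition (P1) is immediate. By Lemma 2, both $p_i$ and $P_i$ are nonnegative and nonincreasing in $i$, which gives (P2).

Take $\lambda_j=\lambda$ for weak users and $\lambda_j=(\ell+1)/2$ for strong users. For a set with $i$ weak and $s$ strong users, (4) reads
$$(k-i)(\lambda-p_{i+1})+(\ell-s)\Big(\frac{\ell+1}2-\frac{P_i}{s+1}\Big)\le A .$$
This is (16). Theorem 1 therefore gives $J_\lambda(v_{\rm w},v_{\rm s})\le A+CR$ whenever $R^\star_{\rm u}\le R$.

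**Step 4: The remaining directions.** Let $\mathcal U$ be the set of pairs $(v_{\rm w},v_{\rm s})\in[0,1]^2$ for which $R^\star_{\rm u}\le R$. Let $\mathcal V$ be the set of pairs for which the minimum in (12) is at most $R$. Here we do not require $v_{\rm s}\le v_{\rm w}$. Both sets are compact, convex and downward closed in $[0,1]^2$.

Put $\bar J_\lambda=J_\lambda/J_\lambda(1,1)$. This is a weighted mean of the two coordinates, and the weight on $v_{\rm w}$ increases from 0 to 1 as $\lambda$ goes from 0 to $\infty$. By Step 3, $\bar J_\lambda$ has the same maximum on $\mathcal U$ and $\mathcal V$ for all $\lambda>\lambda^*$. By continuity, the same holds for $\lambda=\lambda^*$ and $\lambda=\infty$.

Let $(\bar v,\bar v)$ be the point of load $R$ obtained by memory sharing between consecutive MAN levels. It lies in $\mathcal U$. It also lies in $\mathcal V$, since level $t$ is given by the balanced array with nonzero entries $c_{i,t-i}=1/\binom Kt$.

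With the weak users listed first, the left-hand side of (5) is $J_{\lambda^*}$. The point $(\bar v,\bar v)$ meets one of the inequalities (5) with equality. So the common maximum of $\bar J_{\lambda^*}$ is $\bar v$.

Now take a point of either set with $v_{\rm s}\le v_{\rm w}$. For $0\le\lambda\le\lambda^*$, it satisfies $\bar J_\lambda\le\bar J_{\lambda^*}\le\bar v$. It therefore satisfies every supporting inequality of the other set that has nonnegative coefficients, and so it belongs to that set. This holds for every $R\in[0,K]$, and both sides of (12) lie in $[0,K]$. The theorem follows. ∎

### C. Proof of Theorem 4

We first construct, for each $k\in[K-1]$, an achievable point with $k$ weak users and $v_{\rm w}>v_{\rm s}$ that meets (5) with equality.

Let $\ell=K-k$. Since $1\le n\le K-1$, we can write $n=i_0+m$ with $i_0\in[0:k-1]$ and $m\in[\ell]$. Set
$$c_{i,n-i}=\gamma\Big/\binom\ell m\quad(i\le i_0),\qquad c_{i,n-1-i}=\gamma\Big/\binom{\ell}{m-1}\quad(i>i_0),$$
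whenever the second index lies in $[-1:\ell]$. All other entries are zero. The $k$ homogeneous equations in (11) hold, and we choose $\gamma>0$ to satisfy the normalization. The array is a staircase, because the second index of its nonzero entries strictly decreases with $i$.

Write $\alpha_i=\sum_s\binom\ell sc_{i,s}$ and $\omega_i=\sum_s\binom{\ell-1}sc_{i,s}$. Pascal's rule gives $\omega_i+\omega_{i+1}=\alpha_i$ for $i\in[0:k-1]\setminus\{i_0\}$. At $i_0$ we have
$$\alpha_{i_0}=\gamma,\qquad\omega_{i_0}=\gamma\,\frac{\ell-m}{\ell},\qquad\omega_{i_0+1}=\gamma\,\frac{m-1}{\ell}.$$
Hence
$$V_{\rm w}(c)-V_{\rm s}(c)=\sum_{i=0}^{k-1}\binom{k-1}i(\alpha_i-\omega_i-\omega_{i+1})=\binom{k-1}{i_0}\frac\gamma\ell>0 .$$

In (15), take $\lambda=\lambda^*$, $C=\binom{n+1}2$, $A=\binom{K-n+1}2$ and $p_i=n-(i-1)/2$. Then
$$P_i=\tfrac12(n-i)(n-i+1),\qquad Q_i=\tfrac12(\ell-n+i)(\ell-n+i+1).$$
Substitution gives $E_s(P_i,Q_i)=0$ for $s\in\{n-i-1,n-i\}$. So the right-hand side of (15) vanishes, which is equality in (5). Denote the resulting vector of $K$ uncached fractions by $\mathbf v^{(k)}$.

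Now let $\mathbf v$ be nonincreasing and close to $(1-M/N)\mathbf 1$. The numbers
$$\theta_k=\frac{v_k-v_{k+1}}{v^{(k)}_k-v^{(k)}_{k+1}}$$
are nonnegative and small, and
$$\mathbf v=\sum_k\theta_k\mathbf v^{(k)}+\Big(1-\sum_k\theta_k\Big)\bar v\,\mathbf 1$$
for some $\bar v$ close to $1-M/N$. If $\varepsilon$ is small enough, $\bar v\,\mathbf 1$ lies between the MAN points of levels $n-1$ and $n$. Thus $\mathbf v$ is a convex combination of achievable points that all meet (5) with equality. Memory sharing completes the proof. ∎

### D. Proof of Theorem 5

*Placement.* An urn starts with $\rho$ red and $L_0-\rho$ blue balls. At step $j\in[K]$, select a ball uniformly at random and remove $w_j$ balls of its color. Before step $j$, both color counts are multiples of $w_j$, so the removal is always possible.

Let $\rho_j$ and $\beta_j$ be the red and blue counts after step $j$. Their sum is $L_j$, so exactly one ball is left at the end. The red fraction $\rho_j/L_j$ is a martingale. Given the past, the last ball is therefore red with probability equal to the current red fraction.

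Let $\mathcal R$ be the set of steps at which red is selected, and let $y=\rho/L_0$. Define
$$a_{\mathcal S}=\frac{\Pr[\mathcal R=\mathcal S,\ \text{last ball red}]}{y},\qquad b_{\mathcal T}=\frac{\Pr[\mathcal R=\mathcal T,\ \text{last ball blue}]}{y}.$$
Then $\sum a_{\mathcal S}=1$ and $\sum b_{\mathcal T}=(L_0-\rho)/\rho$.

*Delivery.* Fix a user $j$ and the first $j-1$ steps. Consider the events
$$\mathsf A=\{\text{step }j\text{ blue, last ball red}\},\qquad \mathsf B=\{\text{step }j\text{ red, last ball blue}\}.$$
Both have conditional probability $\rho_{j-1}\beta_{j-1}/(L_{j-1}L_j)$. Suppose this is positive. To apply Lemma 1, it suffices to couple the urns conditioned on $\mathsf A$ and on $\mathsf B$ so that every later red step of the second is a red step of the first.

Suppose that the two urns hold $r$ and $r'$ red balls before a step $i>j$. By Bayes' rule and the martingale property, they select red with probabilities
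$$\frac{r-w_i}{L_i}\qquad\text{and}\qquad\frac{r'}{L_i},$$
respectively.

We maintain the invariant that $r-r'$ is a positive multiple of $w_i$. It holds initially, when $r-r'=w_j$. Under the invariant, the first probability is at least the second, so the selections can be coupled as required. The colors then differ with probability $(r-r'-w_i)/L_i$, in which case the difference drops by $w_i$. This can happen only if $r-r'\ge2w_i$. So the difference remains a positive multiple of $w_i$, and hence of $w_{i+1}$. Lemma 1 applies.

*Cache sizes and optimality.* Put $\kappa_j=L_{j-1}/L_j$ and $\chi_j=\mathbb E[\rho_j\beta_j]/(yL_j^2)$. Averaging the probability of $\mathsf A$ over the first $j-1$ steps gives $v_j=\kappa_j\chi_{j-1}$. Moreover,
$$\mathbb E[\rho_j\beta_j\mid\rho_{j-1}]=\rho_{j-1}\beta_{j-1}\Big(1-\frac{2w_j}{L_{j-1}}\Big),$$
so $\chi_j=(2-\kappa_j)v_j$. Together with $\chi_0=1-y$, these relations give (13). In particular, the $v_j$ are nonincreasing.

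They also give $\chi_{j-1}=v_j^2/(2v_j-\chi_j)$ when $v_j>0$, and $\chi_{j-1}=0$ when $v_j=0$. Since $\chi_K=0$, the continued fraction in (6) equals $\chi_0=1-y$. Thus (6) reads $R^\star_{\rm u}\ge(1-y)/y$, which is the load of the scheme. ∎

### E. Remarks

*a) On the urn placements.* Unit weights and $\rho=t+1$ give the MAN scheme of level $t$. The weights $(4,4,4,2,2,2,2,1,1,1)$ with $\rho=12$ give ten users with three cache sizes: three of size $2N/5$, four of size $13N/25$, and three of size $17N/25$. Their optimal load is exactly 1. For arbitrarily many distinct sizes, take two users of each weight $2^m,\dots,4,2$, followed by three users of weight 1.

*b) On the program (12).* The balance equations do not require a strong user to know the weak users' pieces in its XOR. So a balanced array need not describe a valid scheme. Lemma 2 shows that the relevant optimal arrays do. The same lemma supplies the monotonicity that the converse needs.

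## V. Conclusion

The subfiles discarded by the acyclic bound can be counted at reduced prices, and for unequal caches the acyclic program alone can fall short of the optimal load. Under uncoded placement with $N\ge K$, the discounted bound determines the worst-case load for every system with two cache sizes. It is also exact for nearly equal caches away from the corner points, and for the urn placements.

We have not determined the load for arbitrary cache sizes, nor treated coded placement or $N<K$. In particular, it remains open whether the XOR delivery of Lemma 1, with the best placement, is always optimal among schemes with uncoded placement when $N\ge K$.

## Appendix: Proof of Lemma 2

The function $f$ is convex and nondecreasing, with slope at most $\ell+1$, and it is strictly increasing on $[0,\infty)$. The function $g$ is nonincreasing, and it is strictly decreasing on $(-\infty,\ell]$.

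**The sequence $\nu_i$ is nonincreasing.** Eliminating $p_{i+1}$ from (14) gives
$$\frac{f(\nu_0)-f(\nu_{i+1})}{i+1}+\frac{g(\nu_k)-g(\nu_i)}{k-i}=\lambda\qquad(i\in[0:k-1]). \tag{18}$$
Suppose that $\nu_m<\theta<\nu_{m+1}$ for some $m$, where $\theta$ differs from every $\nu_i$. Define
$$e(i)=\frac{f(\nu_0)-f(\theta)}{i+1}+\frac{g(\nu_k)-g(\theta)}{k-i}.$$
We have $f(\theta)\le f(\nu_{m+1})$ and $g(\theta)\le g(\nu_m)$, and at least one of these is strict. So (18) gives $e(m)>\lambda$.

Call $i$ a *descent* if $\nu_i>\theta>\nu_{i+1}$. At every descent, (18) gives $e(i)\le\lambda$. There are four cases.

- If $\nu_0>\theta>\nu_k$, then $e$ is convex, and there are descents on both sides of $m$.
- If $\theta>\max(\nu_0,\nu_k)$, then $e$ is nondecreasing, and there is a descent after $m$.
- If $\theta<\min(\nu_0,\nu_k)$, then $e$ is nonincreasing, and there is a descent before $m$.
- If $\nu_0<\theta<\nu_k$, then $e\le0$.

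Each case contradicts $e(m)>\lambda$. Hence $\nu_0\ge\dots\ge\nu_k$, and $p_i=(f(\nu_0)-f(\nu_i))/i\ge0$.

**Difference equations.** Put $\Delta_i=p_i-p_{i+1}$ for $i\in[k-1]$. The symbols $\Delta_0$ and $\Delta_k$ below always have coefficient zero. From (14),
$$f(\nu_i)-f(\nu_{i+1})=p_{i+1}-i\Delta_i, \tag{19}$$
$$g(\nu_{i+1})-g(\nu_i)=\lambda-p_{i+1}-(k-1-i)\Delta_{i+1}.$$
Adding these and using $f(\nu)-g(\nu)=(\ell+1)(\nu-\ell/2)$ gives
$$(\ell+1)(\nu_i-\nu_{i+1})=\lambda-i\Delta_i-(k-1-i)\Delta_{i+1}. \tag{20}$$
If $k=1$, the right-hand side is $\lambda>\ell+1$, and the lemma is proved.

Let $k\ge2$. For a given $i\in[k-1]$, define
$$d=\frac{\lambda-(k-1)\Delta_i}{\ell+1},\qquad e_-=(i-1)(\Delta_i-\Delta_{i-1}),\qquad e_+=(k-1-i)(\Delta_i-\Delta_{i+1}).$$
By (20),
$$\nu_{i-1}=\nu_i+d+\frac{e_-}{\ell+1},\qquad \nu_{i+1}=\nu_i-d-\frac{e_+}{\ell+1}.$$
Subtracting two consecutive instances of (19) now gives
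$$2\Delta_i=f\Big(\nu_i+d+\frac{e_-}{\ell+1}\Big)-e_--2f(\nu_i)+f\Big(\nu_i-d-\frac{e_+}{\ell+1}\Big). \tag{21}$$
For fixed $\nu_i$ and $d$, the right-hand side is nonincreasing in each of $e_-$ and $e_+$, because the slope of $f$ lies in $[0,\ell+1]$. At $e_-=e_+=0$, it equals
$$\sum_{m=0}^{\ell}\big(|d|-|\nu_i-m|\big)^+ . \tag{22}$$

**The smallest difference.** Choose $i$ to minimize $\Delta_i$. Then $e_-,e_+\le0$, so $2\Delta_i$ is at least (22), which is nonnegative. Hence $p_1\ge\dots\ge p_k$.

**The largest difference.** Choose $i$ to maximize $\Delta_i$, so that $e_-,e_+\ge0$. By (20), every gap $\nu_m-\nu_{m+1}$ is at least $d$. It remains to show that $d>1$.

Suppose that $d\le1$. Then
$$(k-1)\Delta_i\ge\lambda-(\ell+1)>\frac{k-1}{2},$$
so $2\Delta_i>1$. There are two cases.

- If $0\le d\le1$, then $2\Delta_i$ is at most (22), which is at most $\sum_{m\in\mathbb Z}(1-|\nu_i-m|)^+=1$.
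- If $d<0$, the monotonicity of the $\nu_i$ gives $f(\nu_{i+1})\le f(\nu_i)$ and
$$f(\nu_{i-1})-f(\nu_i)\le(\ell+1)(\nu_{i-1}-\nu_i)<e_- .$$
Then (21) gives $2\Delta_i<0$.

Both cases contradict $2\Delta_i>1$. Hence $d>1$. ∎
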